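# Quantized Compressed Sensing with a Finite-Rate Description of the Sensing Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear compress-and-estimate is an optimal way to quantize compressed sensing measurements of a Gaussian signal, but its decoder must know the sensing matrix. We ask what is achievable when the encoder knows the $m\times n$ matrix and the decoder has only a description of it, at rate $B$ per entry. For an i.i.d. Gaussian signal and a right-orthogonally invariant matrix with a limiting spectrum, we determine the asymptotically minimal mean-square error (MSE) for every $B$ and every quantization rate $R$. It equals the full-knowledge MSE of the best degraded spectrum whose cost, given by a spherical integral, fits in the description. The converse covers arbitrary vector quantizers. It rests on a dimension-free inequality showing that any mixture of well-conditioned centered Gaussians becomes nearly Gaussian once a few samples are revealed.**

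**If the matrix is also i.i.d. Gaussian, one bit per matrix entry is worth at most one bit per signal coordinate. For undersampled measurements, this exchange rate is attained as $R\to\infty$. For non-Gaussian i.i.d. signals the formula is an upper bound. If their minimum MSE is stable under vanishing side information, the entire passage from no knowledge to full knowledge of the matrix takes place at the scale of $n^2$ bits.**

## I. Introduction

We study the recovery of a signal $X\in\mathbb R^n$ from a quantized representation of

$$Y=\mathbf HX+N, \tag{1}$$

where $\mathbf H$ is a random $m\times n$ sensing matrix and $N$ is standard Gaussian noise. We want to know how the MSE depends on two resources:

- The bits spent on each measurement vector.
- The bits spent, once, on telling the decoder which matrix was used.

The two extreme cases have been studied. In [2], the decoder knows only the distribution of $\mathbf H$, and the encoder quantizes an estimate of the signal. In [1], Kipnis, Reeves and Eldar introduced linear compress-and-estimate (LCE), which applies Gaussian codebooks to transformed measurements and decodes with full knowledge of $\mathbf H$. They showed that LCE is optimal for Gaussian signals. They also observed that it can beat the scheme of [2], because it exploits dependence between the coordinates of the estimate. That dependence is determined by the singular vectors of $\mathbf H$, so it is natural to ask how much of the gain a given number of bits about $\mathbf H$ can buy.

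The obstacle is the converse. Given a partial description of $\mathbf H$, even the estimate of a Gaussian signal is a mixture of Gaussians. Water-filling on the averaged covariance is then an upper bound on the distortion rather than a lower bound, and a general quantizer may do much better.

Our contributions are as follows, for an encoder that knows $\mathbf H$ and a right-orthogonally invariant matrix distribution.

- *Exact tradeoff:* For Gaussian signals, LCE with a transform chosen from a random library is asymptotically optimal, and we give its distortion (Theorems 1 and 3).
- *Covariance mixtures:* The non-Gaussianity of a well-conditioned covariance mixture, summed over the number of revealed samples, is $O(n)$ for every mixing law (Theorem 2).
- *Exchange rate:* For Gaussian signals and i.i.d. Gaussian matrices, a description of rate $B$ nats per entry reduces the quantization error by at most the factor $e^{-2B}$. This is tight at high rate when $m/n\to\delta<1$ (Theorem 4).
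- *General priors:* Under a stability condition, $o(n^2)$ bits are useless, and a large multiple of $n^2$ bits is almost as good as the matrix itself (Theorem 5).

## II. Problem Formulation and Related Work

### A. Problem assumptions

Rates are in nats. We let $m/n\to\delta\in(0,\infty)$ and use the assumptions of [1], with unit signal variance:

**A1** The entries of $X$ are i.i.d. $P_X$, with mean zero and variance one.

**A2** The matrix $\mathbf H$ is right-orthogonally invariant, and $\mathbf H,X,N$ are independent.

**A3** Almost surely, the spectral distribution of $G=\mathbf H^T\mathbf H$ converges to a nonrandom, compactly supported law $\mu$, and $\limsup_n\lambda_{\max}(G)<\infty$.

We write $q_\nu$ for the quantile function of $\nu$, $W_p$ for Wasserstein distance, $\|\cdot\|_*$ for the nuclear norm, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$.

Let $S(\lambda)=\lambda/(1+\lambda)$. The linear minimum MSE estimate

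$$\tilde X=\mathbf H^T(I+\mathbf H\mathbf H^T)^{-1}Y$$

has covariance $\Sigma=S(G)$ given $\mathbf H$. The limiting spectrum of $\Sigma$ is the push-forward $\rho=S\mu$, whose mean we call $\bar s$. The MSE of $\tilde X$ tends to $\mathcal M=1-\bar s$.

By A2 we may write $G=O\Lambda O^T$, where $\Lambda$ holds the sorted eigenvalues and $O$ is independent and Haar distributed on $SO(n)$. Replacing $\Lambda_{ii}$ by $q_\mu(i/(n+1))$ gives matrices $G^\circ$ and $\Sigma^\circ=S(G^\circ)$ with deterministic spectra. By A3,

$$\tfrac1n\|G-G^\circ\|_*\to0\ \text{ a.s.},\qquad \tfrac1n\mathbb E\|\Sigma-\Sigma^\circ\|_*\to0. \tag{2}$$

### B. Reconstruction with a described matrix

*Definition 1:* An $(R,B)$ scheme consists of a description $J=J(\mathbf H)$ with at most $K=\lfloor e^{mnB}\rfloor$ values, an encoder $f(Y,\mathbf H)$ with at most $e^{nR}$ values, and a decoder $\hat X=g(f(Y,\mathbf H),J)$. The *distortion function* $D_n(R,B)$ is the infimum of $\frac1n\mathbb E\|X-\hat X\|^2$ over such schemes. The value $B=\infty$ means that the decoder knows $\mathbf H$.

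Thus $B=0$ is the setting of [2], and $B=\infty$ is the full-knowledge setting of [1].

Each value of $J$ selects a codebook $\mathcal C\subset\mathbb R^n$ with at most $e^{nR}$ points. For a fixed matrix with Gram matrix $G$, let $\hat X_G$ be the conditional mean of the signal and let $\mathsf{mmse}(G)$ be its MSE per coordinate. As usual in remote source coding [3], [4], the best encoder maps $\hat X_G$ to the nearest codeword. Its distortion is

$$e(\mathcal C,G)^2=\mathsf{mmse}(G)+\tfrac1n\mathbb E\,\mathrm{dist}^2(\hat X_G,\mathcal C). \tag{3}$$

Therefore

$$D_n(R,B)=\inf_{\mathcal C_1,\dots,\mathcal C_K}\mathbb E\min_j e(\mathcal C_j,G)^2. \tag{4}$$

### C. Related work

Choosing a code from a library is the principle of two-stage universal quantization [5], and libraries of transforms were used in [6]. That theory treats a fixed parametric family or a fixed transform size, whereas our unknown parameter has order $n^2$ dimensions for a single $n$-vector. The cost of quantizing a subspace is studied in [7]. Recently, [8] bounded the loss when a quadratic distortion metric is hidden from the decoder, and noted that sending its eigenbasis means approximating $\Theta(n^2)$ parameters. We are not aware of an earlier characterization of (4) for $0<B<\infty$, or of a converse at this scale for arbitrary codebooks.

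## III. Achievability using Gaussian Codebooks

### A. The cost of a spectrum

Let $A_n$ and $\Sigma_n$ be uniformly bounded deterministic diagonal matrices with limiting spectra $\alpha$ and $\rho$. The limit of the spherical integral

$$F(\alpha)=\lim_{n\to\infty}\frac1{n^2}\log\mathbb E\exp\Big(\frac n2\operatorname{tr}(A_nO\Sigma_nO^T)\Big)$$

exists, has a variational expression, and extends continuously to all $\alpha$ with a finite first moment [9], [10]. For a law $\nu$ on $[0,1]$, define

$$\mathcal I(\nu)=\sup_\alpha\Big\{\frac12\int_0^1q_\alpha q_\nu\,dt-F(\alpha)\Big\}. \tag{5}$$

We use the following result of Belinschi, Guionnet and Huang.

*Fact 1 ([10, Thm. 1.1]):* Let $\Sigma_n$ be deterministic and diagonal, with entries in $[0,1]$ and limiting spectrum $\rho$. The empirical law of the diagonal entries of $O\Sigma_nO^T$ satisfies a large deviation principle on the compact space of laws on $[0,1]$. The speed is $n^2$ and the rate function is $\mathcal I$, which is lower semicontinuous. It vanishes exactly at the point mass at $\bar s$, and it is infinite unless $\nu$ has mean $\bar s$ and is dominated by $\rho$ in the convex order.

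Next, define the water-filling distortion

$$d_R(\nu)=\inf\Big\{\int_0^1q_\nu e^{-2r}dt\;:\;r(t)\ge0,\ \int_0^1r\,dt\le R\Big\}. \tag{6}$$

It is 1-Lipschitz in $W_1$. If $\nu$ is the empirical law of $v\in\mathbb R_+^n$, then $d_R(\nu)$ is the infimum of $\frac1n\sum_iv_ie^{-2r_i}$ over $r_i\ge0$ with $\sum_ir_i\le nR$. It is therefore concave and nondecreasing in $v$.

Our formula is

$$\overline D(\mu,R,B)=\mathcal M+\min\{d_R(\nu):\mathcal I(\nu)\le\delta B\}. \tag{7}$$

The minimum is attained by compactness.

### B. LCE with a library of transforms

Fix a target spectrum $\nu$ and rates $r_1,\dots,r_L\ge0$ whose average is less than $R$. The scheme has five steps.

- *Library:* Draw $\lfloor K/n!\rfloor$ independent Haar matrices and include all their column permutations.
- *Matrix description:* Among library members $U$ for which the diagonal of $U^T\Sigma U$ is nondecreasing, send the one whose diagonal has empirical law closest to $\nu$ in $W_1$.
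- *Linear transform:* Compute $T=U^T\tilde X$ and split it into consecutive blocks $T_\ell$ of sizes $n_\ell=n/L+O(1)$.
- *Block-wise encoding:* For block $\ell$, draw $\lceil e^{n_\ell r_\ell}\rceil$ Gaussian codewords and scale them to unit length. Send the codeword $u_\ell$ most correlated with $T_\ell$, and the gain $g_\ell=\min\{\lfloor\|T_\ell\|\rfloor,n\}$.
- *Signal estimation:* Set $\hat T_\ell=c_\ell g_\ell u_\ell$ and $\hat X=U\hat T$, where $c_\ell$ is the expected cosine between $T_\ell$ and $u_\ell$.

*Theorem 1 (Achievability):* Assume A1–A3. For every $R>0$ and $B\ge0$,

$$\limsup_{n\to\infty}D_n(R,B)\le\overline D(\mu,R,B).$$

*Proof:* The gains cost $O(\log n)$ nats, so the rate constraint holds for large $n$. The variables $\|\tilde X\|^2/n\le(\|X\|+\|N\|)^2/n$ are uniformly integrable. Replacing $g_\ell$ by $\|T_\ell\|$ thus changes the distortion by $o(1)$, and we make this replacement.

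Averaging over the codebooks, rotational symmetry gives

$$\mathbb E[\hat T_\ell\mid T_\ell]=c_\ell^2T_\ell,\qquad \mathbb E\big[\|T_\ell-\hat T_\ell\|^2\mid T_\ell\big]=(1-c_\ell^2)\|T_\ell\|^2.$$

It is standard that $1-c_\ell^2\to e^{-2r_\ell}$ [11], [12]. The first identity and $\mathbb E[(X-\tilde X)\tilde X^T\mid\mathbf H]=0$ show that $X-\tilde X$ is orthogonal to $\tilde X-\hat X$, for every prior. Hence the distortion is

$$\mathcal M+\frac1n\sum_\ell e^{-2r_\ell}\sum_{i\in\text{block }\ell}\mathbb E(U^T\Sigma U)_{ii}+o(1). \tag{8}$$

For $B=0$, take $L=1$ and $U=I$, and let $r_1\uparrow R$. This gives $\mathcal M+\bar se^{-2R}$, which equals (7).

Now let $B>0$, and suppose first that $\mathcal I(\nu)<\delta B$. By Fact 1, each Haar matrix independently puts the diagonal law of $U^T\Sigma^\circ U$ within any fixed distance of $\nu$ with probability at least $e^{-n^2(\mathcal I(\nu)+o(1))}$. There are $e^{n^2(\delta B+o(1))}$ such matrices, so one succeeds with probability tending to one. By (2), the selected diagonal law converges to $\nu$ in expected $W_1$ distance. Thus (8) tends to $\mathcal M+\int q_\nu e^{-2r}$, where $r$ is the step function with values $r_\ell$. Such step functions approach the infimum in (6). Some realization of the library and codebooks does at least as well as the average.

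Finally, suppose $\mathcal I(\nu)=\delta B$. By (5), $\mathcal I$ is convex in $q_\nu$. The law with quantile function $(1-t)q_\nu+t\bar s$ therefore has cost at most $(1-t)\delta B$. Let $t\downarrow0$ and use the continuity of $d_R$. ∎

### C. Discussion

A feasible $\nu$ has the same mean as $\rho$. Consequently, $\mathcal M+d_R(\nu)$ is exactly the Gaussian LCE distortion [1, Eq. (13)] for the spectral distribution $S^{-1}\nu$. In [1], a rate constraint on the measurements acts as a degradation of the spectrum. A rate constraint on the matrix acts as a second degradation, which contracts $\rho$ toward its mean.

## IV. Gaussian Approximation of Covariance Mixtures

To prove a converse, we give the decoder a few samples from the unknown covariance. Their information content is negligible compared with $n^2$, yet they remove the advantage of non-Gaussian codes.

*Theorem 2 (Mixtures become Gaussian):* Let $C$ be a random symmetric $n\times n$ matrix with an arbitrary law such that $aI\preceq C\preceq bI$, where $a>0$. Given $C$, let $Z\sim\mathcal N(0,C)$ and $V_1,V_2,\ldots\sim\mathcal N(0,C-aI)$ be independent. Put $V^k=(V_1,\dots,V_k)$ and $C_k=\mathbb E[C\mid V^k]$. Then

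$$\sum_{k\ge1}\mathbb E\,\mathrm{KL}\big(P_{Z\mid V^k}\,\big\|\,\mathcal N(0,C_k)\big)\le18\,(b/a)^2\,n. \tag{9}$$

The proof combines several familiar ideas. Revealing samples is a form of pinning [13]. The rotation comes from the Kac–Bernstein characterization, as used in [14], and the projection of scores on linear functions follows [15]. A bound in the same spirit, for scalar measurements of a signal, is central to [16].

*Proof:* Let $s_k$ be minus the gradient of the log-density of $Z$ given $V^k$. Differentiating the mixture gives

$$s_k(Z)=\mathbb E[C^{-1}Z\mid V^k,Z].$$

The function $s_k$ is odd, and $s_k(Z)$ is a martingale in $k$. Its squared increments $\eta_k=\mathbb E\|s_{k+1}(Z)-s_k(Z)\|^2$ satisfy

$$\sum_{k\ge0}\eta_k\le\mathbb E\|C^{-1}Z\|^2\le n/a.$$

Fix $k\ge0$.

*Step 1: the score is nearly additive.* Let $Z'=V_{k+1}+\sqrt a\,\xi$, with $\xi$ an independent standard Gaussian vector. Put $\Omega=\mathbb E[C^{-1}\mid V^k,Z,Z']$. Since

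$$\Omega Z=\mathbb E[s_{k+1}(Z)\mid V^k,Z,Z'],$$

Jensen's inequality gives $\mathbb E\|\Omega Z-s_k(Z)\|^2\le\eta_k$.

Given $(C,V^k)$, the vectors $Z,Z'$ are i.i.d. $\mathcal N(0,C)$, and so are $Z_\pm=(Z\pm Z')/\sqrt2$. The pairs $(Z,Z')$, $(Z',Z)$ and $(Z_+,Z_-)$ generate the same $\sigma$-field, so they define the same $\Omega$. The last bound therefore also holds with $Z'$ or $Z_+$ in place of $Z$. Because $\Omega Z_+=(\Omega Z+\Omega Z')/\sqrt2$,

$$\Big\|s_k(Z_+)-\frac{s_k(Z)+s_k(Z')}{\sqrt2}\Big\|_{L^2}\le(1+\sqrt2)\sqrt{\eta_k}\le\tfrac52\sqrt{\eta_k}. \tag{10}$$

*Step 2: the score is nearly linear.* Condition on $(C,V^k)$ and expand $s_k=\sum_dh_d$ into Hermite components under $\mathcal N(0,C)$. Only odd degrees occur. We have $\mathbb E[h_d(Z_+)\mid Z]=2^{-d/2}h_d(Z)$, and likewise for $Z'$. The conditional mean square of the expression in (10) is thus

$$\sum_{d\text{ odd}}\big(2-2^{(3-d)/2}\big)\,\mathbb E\|h_d(Z)\|^2.$$

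The coefficient is zero for $d=1$ and at least one for $d\ge3$. Write $h_1(z)=Az$ and $w(z)=s_k(z)-Az$, where $A$ depends on $(C,V^k)$. Then $\|w(Z)\|_{L^2}\le\frac52\sqrt{\eta_k}$.

*Step 3: one more sample reveals the linear map.* Define

$$\hat A=a^{-1/2}\,\mathbb E_\xi\big[s_k(V_{k+1}+\sqrt a\,\xi)\,\xi^T\big],$$

which is a function of $V^{k+1}$ alone. We have $\hat A-A=a^{-1/2}\mathbb E_\xi[w(Z')\xi^T]$. Bessel's inequality gives $\mathbb E\|\hat A-A\|_F^2\le\mathbb E\|w(Z')\|^2/a$. Given $C$, the vector $Z$ is independent of $\hat A-A$ and has covariance at most $bI$. Hence

$$\|s_{k+1}(Z)-\hat AZ\|_{L^2}\le\Big(1+\tfrac52+\tfrac52\sqrt{b/a}\Big)\sqrt{\eta_k}\le6\sqrt{b\eta_k/a}.$$

*Step 4: relative entropy.* Given $V^{k+1}$, the means of $s_{k+1}(Z)Z^T$ and $ZZ^T$ are $I$ and $C_{k+1}$. The best linear approximation of $s_{k+1}(Z)$ is therefore $C_{k+1}^{-1}Z$, and

$$\mathbb E\|s_{k+1}(Z)-C_{k+1}^{-1}Z\|^2\le36\,b\eta_k/a.$$

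The left side is the expected Fisher information of $P_{Z\mid V^{k+1}}$ relative to $\mathcal N(0,C_{k+1})$. By the Gaussian logarithmic Sobolev inequality [17], relative entropy is at most $b/2$ times relative Fisher information. Summing over $k\ge0$ proves (9). ∎

## V. Single-Letter Formulas

### A. Gaussian Input Signal

*Theorem 3 (Exact distortion):* Assume A2–A3 and $P_X=\mathcal N(0,1)$. For every $R>0$ and $0\le B<\infty$,

$$\lim_{n\to\infty}D_n(R,B)=\overline D(\mu,R,B).$$

Together with Theorem 1, this shows that $\overline D$ is also the worst-case asymptotic distortion over all priors satisfying A1.

*Proof:* Only the lower bound remains. Let $d^*$ be the minimum in (7), and take any sequence of libraries $\mathcal C_1,\dots,\mathcal C_K$. For a covariance $C$, put

$$\phi(\mathcal C,C)^2=\tfrac1n\mathbb E\,\mathrm{dist}^2(C^{1/2}\xi,\mathcal C),\qquad\xi\sim\mathcal N(0,I).$$

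Here $\hat X_G=\tilde X\sim\mathcal N(0,\Sigma)$. By (3) and (4), it suffices to show that $\liminf_n\mathbb E\min_j\phi(\mathcal C_j,\Sigma)^2\ge d^*$.

*Step 1: regularization.* Fix $a>0$, and set $C=\Sigma^\circ+2aI$ and $b=1+2a$. Let $J$ minimize $\phi(\mathcal C_j,C)$. The matrices $C$ and $\Sigma$ commute, so for every codebook

$$|\phi(\mathcal C,C)-\phi(\mathcal C,\Sigma)|^2\le\tfrac1n\|C^{1/2}-\Sigma^{1/2}\|_F^2\le\tfrac1n\|C-\Sigma\|_*.$$

By (2),

$$\big\|\min_j\phi(\mathcal C_j,\Sigma)\big\|_{L^2}\ge\|\phi(\mathcal C_J,C)\|_{L^2}-\sqrt{2a}-o(1). \tag{11}$$

*Step 2: Gaussian approximation.* Apply Theorem 2 to the law of $C$ given $J$, and average over $J$. For some deterministic $k\le\lceil\sqrt n\rceil$,

$$\mathbb E\,\mathrm{KL}\big(P_{Z\mid J,V^k}\,\|\,\mathcal N(0,\bar C)\big)\le18(b/a)^2\sqrt n,\qquad\bar C=\mathbb E[C\mid J,V^k].$$

Talagrand's inequality $W_2^2\le2b\,\mathrm{KL}$ [17] bounds the expected squared $W_2$ distance between these laws by $O(\sqrt n)$. Distance to a codebook is 1-Lipschitz, and $\mathbb E\phi(\mathcal C_J,C)^2=\frac1n\mathbb E\,\mathrm{dist}^2(Z,\mathcal C_J)$. Therefore

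$$\|\phi(\mathcal C_J,C)\|_{L^2}\ge\|\phi(\mathcal C_J,\bar C)\|_{L^2}-o(1). \tag{12}$$

*Step 3: water-filling.* By the Gaussian rate-distortion converse [4], $\phi(\mathcal C_J,\bar C)^2$ is at least $d_R$ of the spectrum of $\bar C$. Let $U=U(J,V^k)$ be an orthonormal eigenbasis of $\bar C$. The eigenvalues of $\bar C$ are the conditional means of the diagonal entries of $U^TCU$. Let $\hat\nu$ be the empirical law of the diagonal of $U^T\Sigma^\circ U$. Concavity and monotonicity of $d_R$ give

$$\mathbb E\,\phi(\mathcal C_J,\bar C)^2\ge\mathbb E\,d_R(\hat\nu). \tag{13}$$

*Step 4: counting.* Fix $\epsilon>0$. The set $\mathcal F=\{\nu:d_R(\nu)\le d^*-\epsilon\}$ is compact and contains no law with $\mathcal I\le\delta B$. Hence $\inf_{\mathcal F}\mathcal I>\delta B$.

Given $C$, the density of each $V_i$ is at most $(b/a)^{n/2}$ times that of $\mathcal N(0,bI)$. Sum over the values $j$ of $J$, drop the indicator of $\{J=j\}$, and replace the sample densities by this bound. In each resulting term $U$ is independent of $\Sigma^\circ$, so $U^T\Sigma^\circ U$ has the law of $\Sigma^\circ$. By Fact 1,

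$$\mathbb P(\hat\nu\in\mathcal F)\le K\,(b/a)^{nk/2}\exp\Big(-n^2\big(\inf_{\mathcal F}\mathcal I-o(1)\big)\Big)\to0,$$

because $nk=O(n^{3/2})$. If the infimum is infinite, use any finite number larger than $\delta B$ in its place. Thus $\liminf_n\mathbb E\,d_R(\hat\nu)\ge d^*$. Combine (11)–(13) and let $a\downarrow0$. ∎

### B. IID Gaussian Sensing Matrix

For the standard ensemble, (7) has a lower bound of the same form at every signal-to-noise ratio.

*Theorem 4 (Exchange rate):* Let the entries of $\mathbf H$ be i.i.d. $\mathcal N(0,\gamma/n)$, with $\gamma>0$. For all $R>0$ and $B\ge0$,

$$\overline D(\mu,R,B)-\mathcal M\ge(1-\mathcal M)\,e^{-2(R+B)}. \tag{14}$$

If $\delta<1$, then for each fixed $B$,

$$\lim_{R\to\infty}e^{2R}\big(\overline D(\mu,R,B)-\mathcal M\big)=(1-\mathcal M)\,e^{-2B}. \tag{15}$$

*Proof:* We first bound $F$. The mean of $\mu$ is $\gamma\delta$; put $\kappa=\bar s/(\gamma\delta)$. Let $\alpha$ have compact support in $(-\infty,\delta/\bar s)$, and let $A_n$ be diagonal with the quantiles of $\alpha$ as entries. Integrating row by row,

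$$\mathbb E\exp\Big(\frac{n\kappa}2\operatorname{tr}(A_nG)\Big)=\det\big(I-(\bar s/\delta)A_n\big)^{-m/2}.$$

By Markov's inequality and A3, there is a bounded deterministic sequence of spectra $\Lambda_n$, with limit $\mu$, such that $\mathbb E_O\exp(\frac{n\kappa}2\operatorname{tr}(A_nO\Lambda_nO^T))$ is at most twice this value.

Since $S(\lambda)/\lambda$ is decreasing, the diagonal of $S(\Lambda_n)$ is majorized by that of $\kappa_n\Lambda_n$, where $\kappa_n=\operatorname{tr}S(\Lambda_n)/\operatorname{tr}\Lambda_n\to\kappa$. The spherical integral is a symmetric convex function of the eigenvalues, so it increases under majorization. Replacing $\kappa_n$ by $\kappa$ changes its logarithm by $o(n^2)$. It follows that

$$F(\alpha)\le-\frac\delta2\int_0^1\log\big(1-\bar s\,q_\alpha/\delta\big)\,dt.$$

Suppose $\mathcal I(\nu)\le\delta B$, and choose

$$q_\alpha=\delta\Big(\frac1{\bar s}-\frac1{q_\nu+\epsilon}\Big).$$

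This is an admissible quantile function. Since $\int q_\nu=\bar s$, we have $\int q_\alpha q_\nu\ge0$. Then (5) gives

$$\delta B\ge\frac\delta2\int_0^1\log\frac{\bar s}{q_\nu+\epsilon}\,dt.$$

Letting $\epsilon\downarrow0$ yields $\int\log q_\nu\ge\log\bar s-2B$. Jensen's inequality in (6) gives $d_R(\nu)\ge\exp(\int\log q_\nu-2R)$, which proves (14).

For (15), the case $B=0$ is immediate, so let $B>0$. Fix $\eta\in(0,1)$ and $0<p<1-\delta$. In Fact 1, take $\Sigma_n$ of rank at most $m$. The diagonal entries in question are $u_i^T\Sigma_nu_i$, where $u_i$ are the rows of $O$.

For $i\le\lceil pn\rceil$, given the earlier rows, $u_i$ is uniform on the sphere of a space of dimension $n-i+1$. That space contains a subspace of $\ker\Sigma_n$ of codimension $m$. So $u_i^T\Sigma_nu_i$ is bounded by a $\mathrm{Beta}(m/2,(n-i+1-m)/2)$ variable. For large $n$ the second parameter is at least one, and integrating the density shows that this variable is at most $\eta$ with probability at least $\eta^{m/2}(1-\eta)^{n/2}$.

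Multiply these probabilities and apply the large deviation upper bound to the closed set $\{\nu:\nu([0,\eta])\ge p\}$. The set contains a law $\nu$ with

$$\mathcal I(\nu)\le\frac p2\Big(\delta\log\frac1\eta+\log\frac1{1-\eta}\Big).$$

Choose $p=p(\eta)$ so that the right side equals $\delta B$. As $\eta\downarrow0$, we have $p\to0$ and $p\log\eta\to-2B$. Since $\nu$ has mean $\bar s$, Jensen's inequality gives

$$\int_0^1\log q_\nu\,dt\le p\log\eta+(1-p)\log\frac{\bar s}{1-p}\longrightarrow\log\bar s-2B.$$

For fixed $\nu$ and $\epsilon>0$, the allocation $r=R+\frac12\log(q_\nu+\epsilon)-\frac12\int\log(q_\nu+\epsilon)$ is nonnegative for large $R$. It gives $e^{2R}d_R(\nu)\le\exp\int\log(q_\nu+\epsilon)$. Let $R\to\infty$, then $\epsilon\downarrow0$, then $\eta\downarrow0$. ∎

For a Gaussian signal and $\delta<1$, Theorem 4 has three consequences.

- *What to describe:* At high rate, it is asymptotically optimal to spend the whole description on a small fraction of directions lying very close to the null space of $\mathbf H$.
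- *The price of LCE:* Since $d_R(\rho)\le\bar se^{-2R/\delta}$, matching LCE requires $B\ge(1/\delta-1)R$. At $\delta=1/2$ and $R=0.75$ bits, this is at least $0.75$ bits per matrix entry.
- *When a description pays:* Suppose its cost is shared by $k$ separately encoded signals, so that the total rate is $R+(m/k)B$. There is no asymptotic gain over $B=0$ if $k\le m$. If $k/m$ tends to a limit above one, there is a gain at all sufficiently large total rates.

### C. Non-Gaussian Input Signal

For other priors we do not determine the distortion, but we can locate the scale on which the description matters. Let

$$\omega_n(s)=\mathbb E\big[\mathsf{mmse}(G)-\mathsf{mmse}(G+sI)\big]$$

be the improvement due to an extra observation $\sqrt sX+N'$. We call the problem *stable* if $\lim_{s\downarrow0}\limsup_n\omega_n(s)=0$. Gaussian signals are always stable, since then $\omega_n(s)\le s$.

*Theorem 5 (The scale $n^2$):* Assume A1–A3 and stability. For every $R>0$,

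$$\lim_{B\downarrow0}\limsup_n\,[D_n(R,0)-D_n(R,B)]=0,$$

$$\lim_{B\to\infty}\limsup_n\,[D_n(R,B)-D_n(R,\infty)]=0.$$

*Proof:* If $G\preceq G'$, the experiment $G'$ is equivalent to the experiment $G$ together with an independent one with Gram matrix $G'-G$. Both $\|X-\hat X_G\|$ and $\mathrm{dist}(\hat X_G,\mathcal C)$ are 1-Lipschitz in $\hat X_G$. By (3),

$$|e(\mathcal C,G)-e(\mathcal C,G')|^2\le\tfrac2n\mathbb E\|\hat X_G-\hat X_{G'}\|^2=2\big(\mathsf{mmse}(G)-\mathsf{mmse}(G')\big). \tag{16}$$

Let $\mathsf I(G)$ be the mutual information of the experiment $G$. It is monotone and subadditive, and $\mathsf I(G)\le\frac12\operatorname{tr}G$. The I-MMSE relation [18] therefore gives

$$\frac n2\int_0^s\big[\mathsf{mmse}(G+tI)-\mathsf{mmse}(G'+tI)\big]dt\le\mathsf I(G')-\mathsf I(G)\le\tfrac12\operatorname{tr}(G'-G).$$

Define $\psi(\mathcal C,G)=\frac1s\int_0^se(\mathcal C,G+tI)\,dt$. For arbitrary $G,G'\succeq0$, compare both with $G+(G'-G)_+$, which dominates each. The last two displays yield

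$$|\psi(\mathcal C,G)-\psi(\mathcal C,G')|^2\le\min\Big\{8,\ \frac{4\|G-G'\|_*}{ns}\Big\}. \tag{17}$$

Let $\Psi_n(B)$ be the infimum of $\|\min_j\psi(\mathcal C_j,G^\circ)\|_{L^2}$ over libraries of size $K$, with all codebooks allowed when $B=\infty$. By (2), (4), (16) and (17), uniformly in $B$,

$$\big|\sqrt{D_n(R,B)}-\Psi_n(B)\big|\le\sqrt{2\omega_n(s)}+o(1). \tag{18}$$

Below, $c$ denotes constants depending only on $\mu$ and $\delta$, and $n$ is large. Changing $O$ to $O'$ changes $G^\circ$ by at most $c\sqrt n\|O-O'\|_F$ in nuclear norm.

*Small $B$.* Given a library, let $J$ minimize $\psi(\mathcal C_j,G^\circ)$. The law of $O$ given $J$ has average relative entropy at most $mnB$ with respect to Haar measure. On $SO(n)$, Haar measure satisfies $W_2^2\le(c/n)\mathrm{KL}$ in Frobenius distance, by its Ricci curvature bound [17], [19]. We can thus couple $O$ with a Haar matrix $O'$ that is independent of $J$ and satisfies $\mathbb E\|O-O'\|_F^2\le cnB$. After replacing $O$ by $O'$, the codebook $\mathcal C_J$ is independent of the matrix, so the $L^2$ norm of $\psi$ is at least $\Psi_n(0)$. By (17),

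$$\Psi_n(0)-\Psi_n(B)\le c\,B^{1/4}s^{-1/2}.$$

*Large $B$.* Put $\epsilon=3e^{-\delta B/2}\le1$. The group $SO(n)$ has an $\epsilon\sqrt n$-net in Frobenius norm with at most $(3/\epsilon)^{n^2}\le K$ points. At each net point, choose a codebook that nearly minimizes $\psi$. Two applications of (17) give

$$\Psi_n(B)-\Psi_n(\infty)\le c\sqrt{\epsilon/s}.$$

In both cases use (18), take the limits in $n$ and $B$, and then let $s\downarrow0$. Since $D_n\le1$, the bounds on square roots imply the theorem. ∎

For i.i.d. Gaussian matrices, stability only excludes a jump of the MMSE in the measurement rate.

*Proposition 1:* Assume A1, let $\mathbf H$ have i.i.d. $\mathcal N(0,\gamma/n)$ entries, and let $M_k$ be the expected MMSE per coordinate with $k$ rows. If $\lim_{\epsilon\downarrow0}\limsup_n(M_m-M_{m+\lceil\epsilon n\rceil})=0$, the problem is stable.

The hypothesis holds wherever the limiting MMSE exists and is continuous in $\delta$; see [16] for a characterization of that limit.

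*Proof:* Let $V=\sqrt sX+N'$. Let $\mathcal D_k$ denote the first $k$ rows and measurements, and let $(h,y)$ be the next pair. Since $I(X;V)\le ns/2$, the chain rule gives some $k\in[m,m+\lceil\epsilon n\rceil)$ with

$$I(y;V\mid\mathcal D_k,h)\le s/(2\epsilon).$$

For densities $p$ and $q$, Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ give

$$\Big|\int y\,(p-q)\Big|^2\le2\,\mathrm{KL}(p\|q)\int y^2(p+q).$$

Apply this to the conditional laws of $y$ with and without $V$. With $\Delta=\mathbb E[X\mid\mathcal D_k,V]-\mathbb E[X\mid\mathcal D_k]$, we obtain

$$\mathbb E|\langle h,\Delta\rangle|\le\sqrt{2(1+\gamma)s/\epsilon}.$$

The left side is a positive constant times $\mathbb E\|\Delta\|/\sqrt n$. The variables $\|\Delta\|^2/n$ are uniformly integrable, because $\|X\|^2/n$ is. Hence $\frac1n\mathbb E\|\Delta\|^2\to0$ as $s/\epsilon\to0$, uniformly in $n$. Monotonicity of the MMSE in the number of rows gives

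$$\omega_n(s)\le M_m-M_{m+\lceil\epsilon n\rceil}+\tfrac1n\mathbb E\|\Delta\|^2.$$

Let $n\to\infty$, then $s\downarrow0$, then $\epsilon\downarrow0$. ∎

## VI. Conclusion

We studied quantized compressed sensing when the decoder receives only a finite-rate description of the sensing matrix. For Gaussian signals and right-orthogonally invariant matrices, the optimal distortion is given by water-filling on a degraded spectrum, and Gaussian codebooks with a library of transforms attain it. The converse holds because a negligible number of samples makes any well-conditioned covariance mixture nearly Gaussian. For non-Gaussian signals we obtained an upper bound and, under stability, the scale of the required description. The exact tradeoff for those signals remains open, as does the version in which the encoder's knowledge of the matrix is rate-limited.
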